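# How Much Must a Single Pass Carry? Memory and Message Lower Bounds for Exact SBP and LinBP Labels

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Single-pass Belief Propagation (SBP) labels a network while using each edge at most once. But how much has to travel along that edge? And could another algorithm find the same label with much less?

This paper proves unconditional worst-case lower bounds for finding the exact label of one node. The bounds hold against randomized algorithms, on unweighted graphs with $n$ nodes and two labeled nodes. If shortest-path counts have $L$ bits, with $2\log n\le L\le n/\log n$, then $p$ passes over the edges require $\Omega(nL/p)$ bits of memory. This holds even for edges sorted in breadth-first order, where it is tight for $p\le L/\log n$. Near-linear memory can therefore force nearly $n$ passes. In networks of maximum degree 4 and depth $g\ge C\log n$, protocols with polynomially many rounds need $\Theta(ng/\log n)$ messages of logarithmic size.

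Similar bounds hold for Linearized Belief Propagation (LinBP) on weighted graphs, even when its iteration contracts by any prescribed constant factor. The hard instances have small margins, and we show that this is necessary. Our main communication lemma also removes the restriction on rounds from a known lower bound for distributed linear feasibility, for $d\ge32$ variables and coefficients of at least $3\log d$ bits.

## 1. INTRODUCTION

Suppose we know one honest account and one fraudulent account in a network, and a third account is equally far from both. Under homophily, SBP assigns it the class of the account to which it has more shortest paths. Gatterbauer, Günnemann, Koutra and Faloutsos [7] derived this rule as the weak-coupling limit of LinBP, their linear approximation of belief propagation. They evaluate it in one breadth-first sweep.

That sweep performs one addition per edge, but the numbers being added can be long. The experiments in [7, Sect. 7] already contain labels that change through rounding. Still, a label is a single bit, and long numbers can often be compared without being written down. Indeed, arithmetic modulo a small random prime detects whether two classes are *tied*. This suggests two questions: *Can randomization, extra passes or interaction also reveal cheaply which class wins? And does fast convergence make the same task easy for LinBP?*

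**Contributions.** In the worst case, the answer to both questions is no. None of our results uses a complexity assumption.

*(1) Memory*: Finding one SBP label in $p$ passes can require $\Omega(n^2/(p\log n))$ bits, even if the graph is unweighted and its breadth-first order is supplied for free. For that order we determine the trade-off between memory, passes and the length of the path counts up to a constant factor, in the ranges given in the abstract.

*(2) Messages*: On graphs of maximum degree 4 and at least logarithmic depth, forwarding the full path counts is optimal up to a constant factor among protocols with polynomially many rounds. The cost reaches $\Theta(n/\log n)$ short messages per edge on average.

*(3) LinBP*: We embed SBP on layered graphs exactly into LinBP on undirected weighted graphs, at a fixed coupling strength. Both lower bounds carry over to instances deep inside the convergence region of [7].

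*(4) Inner products*: Comparing the inner product of two vectors of $d\ge32$ integers of $r\ge4$ bits with a public threshold takes $\Omega(dr)$ bits of randomized communication, with any number of rounds. The same lemma frees the linear feasibility bound of Ghadiri et al. [8] from its round restriction, once coefficients have at least $3\log d$ bits.

**Outline.** Sect. 2 fixes the problem and the models. Sect. 3 states the bounds for SBP, and Sect. 4 derives them. Sect. 5 treats LinBP and linear feasibility. Sect. 6 discusses earlier work, and Sect. 7 concludes. Appendix B contains the proofs.

## 2. SBP, LINBP, AND THEIR COSTS

We use two classes and the residual coupling matrix $\hat{\mathbf H}=\frac h2\left[\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right]$ for a fixed rational $h\in(0,1)$. Each residual belief is a multiple of $[1,-1]$, so we record it as one number. A *seed* is a node with explicit belief $\hat e_v=\pm1$. All other nodes have $\hat e_v=0$. The scale of the seeds does not affect labels [7, Sect. 6.1]. Logarithms are binary.

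The *geodesic number* $g_v$ is the distance from $v$ to the nearest seed, and the *depth* of the graph is $\max_v g_v$. Let $\sigma_+(v)$ and $\sigma_-(v)$ count the paths of length $g_v$ that reach $v$ from positive and from negative seeds. On an unweighted graph, SBP assigns

$$\hat b_v=h^{g_v}f(v),\qquad f(v)=\sigma_+(v)-\sigma_-(v).\tag{1}$$

The sweep computes $f(v)$ as the sum of $f(u)$ over the neighbors $u$ with $g_u=g_v-1$. We call $|f(v)|/(\sigma_+(v)+\sigma_-(v))$ the *margin* of $v$.

Let $\mathbf A$ be a symmetric nonnegative weight matrix, and let $\mathbf D$ be diagonal with $D(v,v)=\sum_uA(u,v)^2$. LinBP and its variant LinBP\* solve $\hat{\mathbf b}=\hat{\mathbf e}+\mathbf M\hat{\mathbf b}$, where

$$\mathbf M=h\mathbf A-h^2\mathbf D\quad(\text{LinBP}),\qquad\quad\mathbf M=h\mathbf A\quad(\text{LinBP}^*).\tag{2}$$

PROBLEM 1 (ONE LABEL). *Given a graph, its seeds and a target $t$ with $\hat b_t\ne0$, return the sign of $\hat b_t$ with probability at least $2/3$.*

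With two classes, the standardized belief of [7] is $\pm[1,-1]$. Approximating its entries with error below 1 is therefore the same problem.

**Passes.** The edges are read $p$ times in a fixed order, and we count bits of working memory. The stream is in *geodesic order* if each edge comes with the geodesic numbers of its endpoints and the edges are sorted by the smaller of the two.

**Messages.** The nodes are processors with identifiers in $\{1,\dots,n\}$. Each knows $n$, $t$, its explicit belief, and its neighbors and incident weights. They exchange messages of $O(\log n)$ bits along edges for at most $n^{O(1)}$ synchronous rounds, after which $t$ answers. We count the expected number of messages.

Local computation and shared randomness are free in both models. Throughout, $n$ is sufficiently large.

## 3. THE COST OF AN SBP LABEL

THEOREM 2 (MEMORY). *Let $2\log n\le L\le n/\log n$. Consider unweighted graphs with at most $n$ nodes, two seeds, and $\sigma_+(v)+\sigma_-(v)<2^L$ for all $v$. Every $p$-pass algorithm that solves Problem 1 for SBP on these graphs uses $\Omega(nL/p)$ bits of memory, even if the stream is in geodesic order.*

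THEOREM 3 (MESSAGES). *There is a constant $C$ such that the following holds for $C\log n\le g\le n$. Consider connected unweighted graphs with at most $n$ nodes, two seeds, maximum degree 4 and depth at most $g$. Every protocol that solves Problem 1 for SBP on these graphs sends $\Omega(ng/\log n)$ messages on some instance.*

Both theorems extend to any number of classes and any nonzero symmetric residual matrix $\hat{\mathbf H}$. Give the seeds the beliefs $\pm\mathbf v$, where $\mathbf v$ is an eigenvector with nonzero eigenvalue $h$. The belief at $t$ is then $h^{g_t}f(t)\mathbf v$. Since the entries of $\mathbf v$ sum to zero, $\mathbf v$ and $-\mathbf v$ have disjoint top classes.

Simple variants of the sweep give matching upper bounds.

PROPOSITION 4 (UPPER BOUNDS). *For SBP on unweighted graphs streamed in geodesic order:*

*(a) If all path counts are below $2^L$ with $L\le n$, then $p$ passes and $O(nL/p+n\log n)$ bits determine $f(t)$.*

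*(b) One pass and $O(n\log n)$ bits decide whether $f(t)=0$, with error probability at most $1/n$.*

*(c) If $t$ has margin at least $\gamma$, then one pass and $O(n\log(n/\gamma))$ bits determine its label.*

*In the message model:*

*(d) For maximum degree 4 and depth at most $g$, where $g\ge\log n$, all labels can be found with $O(ng/\log n)$ messages.*

Thus detecting a tie takes $O(n\log n)$ bits in one pass, while naming the winner can take $\Omega(n^2/\log n)$.

Part (c) shows that hard instances must have small margins. The instances of Theorem 2 have margin above $2^{-L}$. Hence, for $2^{-n/\log n}\le\gamma\le n^{-2}$, the one-pass cost of handling margin $\gamma$ is $\Theta(n\log(1/\gamma))$ bits. In this range, floating-point arithmetic with a long enough mantissa is optimal among all algorithms.

## 4. DERIVATION OF THE LOWER BOUNDS

We first show that comparing an inner product with a threshold needs a constant fraction of the input to be communicated. We then build small graphs whose label performs this comparison.

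### 4.1 Comparing an inner product

Fix $d\ge32$, $r\ge4$ and $Q=2^r$. Alice holds $x\in\{1,\dots,Q\}^d$ and Bob holds $y\in\{1,\dots,Q\}^d$. Write $X=\langle x,y\rangle$.

DEFINITION 5 (WINDOW PROBLEM). *Both players are given the integers $\lceil\zeta-Q/3\rceil$ and $\lfloor\zeta+Q/3\rfloor$ for some real $\zeta$. They must accept if and only if $|\zeta-X|\le Q/3$.*

We analyze protocols with the test function

$$\varphi(u)=\delta\left(\frac{\sin\pi\delta u}{\pi\delta u}\right)^{2}\cos\frac{3\pi u}{2Q},\qquad\delta=\frac1{4Q}.\tag{3}$$

It is nonnegative on the window $[-Q/3,Q/3]$, and all its frequencies have absolute value between $1/(2Q)$ and $1/Q$. At those frequencies, $X$ is exponentially close to unbiased on every rectangle of inputs.

Let $\mu$ be the following distribution on accepting instances. The vectors $x$ and $y$ are uniform and independent, and $\zeta=X+U$, where $U$ is independent with density proportional to $\varphi$ on the window.

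LEMMA 6 (ACCEPTING IS EXPENSIVE). *Suppose a public-coin protocol for the window problem errs with probability at most $1/100$ on every instance. On an instance drawn from $\mu$, it communicates more than $dr/10$ bits with probability at least $1/2$.*

COROLLARY 7 (THRESHOLDS). *Suppose that for every integer $0\le z\le dQ^2$, some public-coin protocol decides whether $X>z$ with error at most $0.4$ and at most $T$ bits. Then $T=\Omega(dr)$.*

### 4.2 Writing numbers as paths

A graph is *layered* if its nodes have integer levels and each edge joins consecutive levels. A path is *ascending* if its level increases at every step. A *gadget* is a layered graph with an input node and an output node. Its *value* is the number of ascending paths between the two, and its *length* is their difference in level.

Joining the output of one gadget to the input of another by an edge multiplies their values. A *diamond* is a 4-cycle with opposite input and output. It has value 2. In a *chain* of diamonds, each output is the next input.

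LEMMA 8 (THREE CONSTRUCTIONS).

*(a) Multiplier. For $1\le x<2^J$ there is a gadget of value $x$, length $2J$ and maximum degree 4. Its $O(J)$ nodes do not depend on $x$.*

*(b) Power tree. For $R\ge2$ a power of two, there is a layered graph with $O(R\log R)$ nodes, a root at level 0 and leaves $\alpha_0,\dots,\alpha_{R-1}$ at level $2(R-1)$, such that exactly $2^j$ ascending paths lead from the root to $\alpha_j$.*

*(c) Comparator. Given an integer $z\ge0$, a gadget of value $Y$ and length $\ell$ extends to a layered graph with two seeds at level 0 and a target with $f(t)=2Y-2z-1$. The extension adds $O(\ell+\log(z+2))$ nodes and depends only on $\ell$ and $z$.*

A separate chain for each power of two would need order $R^2$ nodes, and would limit Theorem 2 to $L=O(\sqrt n)$. The power tree avoids this by performing the long multiplications while it still has few branches.

EXAMPLE 9 (POWER TREE). *For $R=4$, the root starts a plain path and a chain of two diamonds, which end with counts 1 and 4. Each end starts a plain path and one diamond, which gives $1,2,4,8$. A node adjacent to $\alpha_0$ and $\alpha_2$ then receives 5 paths. Any number of such nodes can share one tree.*

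### 4.3 Two hard families

**The wide gadget.** Let $R=r+1$ be a power of two. Take a power tree with leaves $\alpha_j$, then a level of nodes $c_0,\dots,c_d$, then a power tree with reversed levels and leaves $\beta_j$. The two roots are the input and the output.

Put $x_0=1$ and $y_0=2Q-1$. Join $\alpha_j$ to $c_i$ if bit $j$ of $x_i$ is 1, and join $c_i$ to $\beta_j$ if bit $j$ of $y_i$ is 1. Exactly $x_iy_i$ ascending input-output paths use $c_i$. The gadget therefore has value $X+2Q-1$, with only $d+O(r\log r)$ nodes. It yields Theorem 2.

**The long gadget.** Let $d$ be a power of two. A complete binary tree splits the input into $d$ branches. Branch $i$ consists of a multiplier for $x_i$, a plain path of $r$ edges (its *corridor*), and a multiplier for $y_i$. Both multipliers use $J=r+1$. A reversed binary tree merges the branches. Consecutive parts are joined by single edges.

This gadget has value $X$, maximum degree 4 and $O(dr)$ nodes. Each of the $r$ cuts through the corridors separates $x$ from $y$. It yields Theorem 3.

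## 5. FURTHER CONSEQUENCES

### 5.1 LinBP

In [7], SBP arises from LinBP either in a limit (Theorem 19 there) or on a directed graph (Lemma 17 there). The next lemma gives an exact relation on undirected graphs at fixed $h$.

LEMMA 10 (SBP INSIDE LINBP). *Let $G$ be an unweighted layered graph with $n$ nodes, degrees at most $\Delta$, and all seeds at level 0. Let $t$ be reachable from a seed by an ascending path. Let $\Delta$ and $1/\eta\ge4$ be powers of two, and put $\lambda=\eta/\Delta$. For each of LinBP and LinBP\* there is an undirected graph $G'$ with positive weights such that*

$$\|\mathbf M\|_\infty\le5\sqrt\eta\qquad\text{and}\qquad\hat b_t=\frac{\lambda^{g_t}}{1+\eta}\,f(t),\tag{4}$$

*where $g_t$ and $f$ refer to $G$. The graph $G'$ has at most $6n$ nodes, twice as many seeds as $G$, degrees at most $\Delta^2+\Delta+4$, and rational weights of $O(\log(\Delta/\eta))$ bits.*

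Here $\|\cdot\|_\infty$ is the largest absolute row sum. It bounds the spectral radius in the convergence criterion of [7].

THEOREM 11 (LINBP LABELS). *Fix $0<\rho<1$. Consider Problem 1 for LinBP or LinBP\* on weighted graphs with at most $n$ nodes, four seeds and $\|\mathbf M\|_\infty\le\rho$.*

*(a) For $2\log n\le L\le n/\log n$, every $p$-pass algorithm for arbitrarily ordered streams needs $\Omega(nL/p)$ bits, even if weights have $O(\log n)$ bits and $|\hat b_t|\ge2^{-O(L\log n)}$.*

*(b) Every protocol needs $\Omega(n^2/\log n)$ messages, even if degrees are bounded and weights come from a fixed finite set.*

Part (b) is tight up to a factor $\log n$, since $t$ can collect its whole component with $O(n^2)$ messages.

Part (a) limits how fast any streaming method can gain accuracy. Let $C\log^2n\le B\le n$ for a large constant $C$. With $O(n\log n)$ bits of memory, approximating $\hat b_t$ to within $2^{-B}$ needs $\Omega(B/\log^2n)$ passes. Iterative refinement, as used in [16], nearly attains this.

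PROPOSITION 12 (REFINEMENT). *Suppose $\|\mathbf M\|_\infty\le1/4$ and the entries of $h\mathbf A$ are dyadic with $O(\log n)$ bits. Then $B+1$ passes and $O(n\log n+B)$ bits approximate $\hat b_t$ to within $2^{-B}$.*

### 5.2 Distributed linear feasibility

In the *coordinator model*, each of $s$ servers holds some linear inequalities and communicates only with a coordinator. The cost is the total number of bits. Ghadiri et al. [8, Theorem 1.16] prove that feasibility with $d$ variables and $L$-bit coefficients costs $\Omega(sdL)$ when $\log d\le5L$. For nonconstant $d$, their theorem allows only $O(L/\log L)$ rounds per server. Lemma 6 removes that restriction in a slightly smaller range of $L$.

COROLLARY 13 (FEASIBILITY). *Let $s\ge2$, $d\ge32$ and $L\ge3\log d$. Consider systems of $O(s+d)$ inequalities in $d$ variables, with integer coefficients of absolute value at most $2^L$. Deciding feasibility in the coordinator model with error at most $1/3$ requires $\Omega(sdL)$ bits, with any number of rounds.*

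## 6. RELATED WORK

**Inner products.** The closest results to Lemma 6 are those of Hatami, Hosseini and Lovett [11] and of Ghadiri et al. [8]. The former use Fourier analysis to show that a sign matrix of sign-rank 3 can have exponentially small discrepancy. This gives a lower bound linear in the bit length, in constant dimension. The latter use the spherical Radon transform and obtain the product of dimension and bit length under a round restriction.

Our proof combines the standard corruption method with the spectral estimate for rectangles that is familiar from inner products over finite fields [5]. The band-limited test function lets that estimate multiply over all $d$ coordinates. The step from two players to $s$ servers is the symmetrization of [14], which [8] also takes.

**Graph streams.** Guruswami and Onak [10] prove superlinear multi-pass bounds for distances. Assadi, Chen and Khanna [1] prove polynomial pass bounds for problems that include weighted minimum $s$-$t$ cut. Finding distances cannot explain Theorem 2. Our streams reveal them, and even in arbitrary order a breadth-first tree takes only about $\sqrt n$ passes with near-linear memory [4].

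**Path counts and distributed propagation.** The recurrence behind Eq. 1 is also the first phase of Brandes' betweenness algorithm [2]. Theorems 2 and 3 apply directly to comparing two numbers of shortest paths. Sami and Twigg [15] prove an $\Omega(n^2\log n)$-bit bound for computing a stationary probability of a Markov chain in a network, along with bounds for approximation and ranking. Theorem 3 concerns one output bit on unweighted graphs of bounded degree, and is tight in the depth. Summing two-party bounds over cuts is a standard device [3], as is accounting for silent rounds [13].

**Gaussian models.** Lemma 10 uses two classical ideas: the passage from a directed Gaussian model to its moral graph [6], and Gremban's doubling of nodes to remove signs [9].

## 7. CONCLUSIONS

For exact labels, the sweep of [7] is optimal up to constant factors in both memory and messages, within the ranges of Sect. 3. Randomization does not shorten its numbers, and $p$ passes save at most a factor $O(p)$. LinBP on weighted graphs has the same obstruction even when it converges quickly.

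These are worst-case results about small margins, and they do not conflict with the accuracy reported in [7]. We have not shown Theorem 11 for unweighted graphs. Nor have we closed the factor $\log n$ between Theorem 2 and Proposition 4(a) when path counts are unrestricted.

# APPENDIX

## A. NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $n,\ t$ | bound on the number of nodes; target |
| $g_v,\ g$ | geodesic number; bound on the depth |
| $\sigma_\pm,\ f$ | shortest-path counts; their difference |
| $L,\ p$ | bit length; number of passes |
| $h,\ \mathbf M$ | coupling strength; update matrix of Eq. 2 |
| $d,\ r,\ Q$ | dimension; bits per coordinate; $2^r$ |
| $x,\ y,\ X$ | inputs of Alice and Bob; their inner product |
| $\mathrm e(u)$ | $\exp(2\pi iu)$ |

## B. PROOFS

We begin with Sect. 4, on which the other lower bounds depend.

### B.1 Proofs for Sect. 4: Derivation

PROOF LEMMA 6. *The test function.* Let $\Lambda(\theta)=\max(0,1-|\theta|/\delta)$. The Fejér kernel

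$$\int\Lambda(\theta)\,\mathrm e(\theta u)\,d\theta=\delta\Big(\frac{\sin\pi\delta u}{\pi\delta u}\Big)^2$$

is nonnegative and has integral 1 over $u$. Hence $\int|\varphi|\le1$. The cosine in Eq. 3 has frequency $3\delta$, so

$$\varphi(u)=\int\psi(\theta)\,\mathrm e(\theta u)\,d\theta,\qquad\psi(\theta)=\tfrac12\big(\Lambda(\theta-3\delta)+\Lambda(\theta+3\delta)\big).$$

The function $\psi$ is nonnegative, has integral $\delta$, and vanishes unless $1/(2Q)\le|\theta|\le1/Q$.

On the window, $|\pi\delta u|\le\pi/12$, so the squared ratio in Eq. 3 is at least $0.97$. The mass $m$ of $\varphi$ on the window therefore satisfies

$$m\ge0.97\cdot\frac1{4Q}\cdot\frac{4Q}{3\pi}>\frac1{10}.$$

*Rectangles.* The large sieve inequality [12] states that, if real numbers $\xi_j$ are pairwise at distance at least $\theta$ modulo 1, then for all complex $a_1,\dots,a_Q$,

$$\sum_j\Big|\sum_{l=1}^Qa_l\,\mathrm e(\xi_jl)\Big|^2\le(Q+\theta^{-1})\sum_{l=1}^Q|a_l|^2.$$

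For $1/(2Q)\le\theta\le1/Q$, the points $\xi_j=\theta j$ with $1\le j\le Q$ have this separation, because their positive differences lie in $[\theta,1-\theta]$. So the matrix $(\mathrm e(\theta jl))_{j,l\le Q}$ has operator norm at most $\sqrt{3Q}$. The same holds for $-\theta$.

Its $d$-th Kronecker power has entries $\mathrm e(\theta\langle x,y\rangle)$. The indicator vector of a set of inputs of one player has norm at most $Q^{d/2}$. For every rectangle $\mathcal R$ and every $\theta$ in the support of $\psi$, we get

$$\big|\mathbb E_{x,y}[\mathbf 1_{\mathcal R}\,\mathrm e(-\theta X)]\big|\le Q^{-2d}\,Q^d\,(3Q)^{d/2}=(3/Q)^{d/2}.$$

Integrating against $\psi(\theta)\mathrm e(\theta\zeta)$ gives, for every $\zeta$,

$$\big|\mathbb E_{x,y}[\mathbf 1_{\mathcal R}\,\varphi(\zeta-X)]\big|\le\delta\,(3/Q)^{d/2}.\tag{5}$$

*The protocol.* As usual, the transcript determines the answer. Let $I=[-Q,dQ^2+Q]$. For $\zeta\in I$, let $a(x,y,\zeta)$ be the probability that the protocol accepts after at most $dr/10$ bits. Put $a=0$ for other $\zeta$. Consider

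$$\Phi=\int\mathbb E_{x,y}\big[a(x,y,\zeta)\,\varphi(\zeta-X)\big]\,d\zeta.$$

The instances inside the window contribute $m\,\mathbb E_\mu[a]$. Outside the window, $a\le1/100$. Hence

$$\Phi\ge\tfrac1{10}\,\mathbb E_\mu[a]-\tfrac1{100}.$$

For fixed $\zeta$ and fixed coins, the inputs accepted within $dr/10$ bits form at most $2^{dr/10}$ disjoint rectangles. Since $|I|\delta\le dQ$, Eq. 5 gives

$$\Phi\le dQ\cdot2^{dr/10}\cdot(3/Q)^{d/2}.$$

For $r\ge4$ and $d\ge32$ we have $(3/Q)^{d/2}\le2^{-0.3dr}$ and $dQ\le2^{0.1dr}$. So $\Phi\le2^{-0.1dr}<1/100$, and thus $\mathbb E_\mu[a]\le1/5$.

Under $\mu$, we always have $\zeta\in I$, and the protocol accepts with probability at least $0.99$. It therefore exceeds $dr/10$ bits with probability at least $0.79$. □

PROOF COROLLARY 7. The window problem consists of two comparisons of $X$ with public integers. Thresholds outside $[0,dQ^2]$ need no communication. A constant number of repetitions reduces the error of each comparison to $1/200$. This solves the window problem with $O(T)$ bits, and Lemma 6 applies. □

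PROOF LEMMA 8. (a) Start a chain of $J$ diamonds at the input. For $0\le j<J$, choose one middle node $p_j$ of diamond $j$. It has level $2j+1$ and receives $2^j$ ascending paths. Add a separate path $a_2,\dots,a_{2J}$, with $a_l$ at level $l$, and let $a_{2J}$ be the output. Join $p_j$ to $a_{2j+2}$ exactly when bit $j$ of $x$ is 1.

An ascending input-output path uses exactly one of these last edges, so the value is $x$. All degrees are at most 4, and the input and output have degree at most 2.

(b) Begin with the root as the only leaf. For $i=\log R-1,\dots,0$, in this order, start two branches at each current leaf: a path of $2\cdot2^i$ edges and a chain of $2^i$ diamonds. Their ends are the new leaves. The branches have equal length, and multiply the count by $1$ and by $2^{2^i}$.

A final leaf that took the chain at the stages in a set $\mathcal I$ has count $2^j$, where $j=\sum_{i\in\mathcal I}2^i$. Stage $i$ starts from $R/2^{i+1}$ leaves and adds $5\cdot2^i$ nodes to each. So every stage adds $5R/2$ nodes.

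(c) One branch is a diamond followed by the given gadget. The other is a multiplier for $2z+1$, with $J$ as small as possible. Prefix the branches with paths so that their lengths agree. Their first nodes are the positive and the negative seed, and both outputs are joined to $t$.

A path from a seed to $t$ has at least as many edges as the level of $t$, with equality exactly when it is ascending. Ascending paths exist, so $\sigma_+(t)=2Y$ and $\sigma_-(t)=2z+1$. □

### B.2 Proofs for Sect. 3: SBP

PROOF THEOREM 2. Let $d=\lfloor n/2\rfloor$. Let $R=r+1$ be a power of two between $cL$ and $2cL$, for a small constant $c>0$. Given $0\le z\le dQ^2$, apply the comparator with threshold $z+2Q-1$ to the wide gadget. Then

$$f(t)=2(X-z)-1.$$

This is nonzero, and it is positive exactly when $X>z$.

The graph has $d+O(r\log r+\log n)\le n$ nodes if $c$ is small enough. Every node is reached from a seed by an ascending path:

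- Each $c_i$ is reached because $x_i\ge1$.
- Each $\beta_j$, and hence the whole reversed tree, is reached through $c_0$.
- The path $a_2,a_3,\dots$ in the comparator's multiplier is reached because that multiplier has odd value.
- All other nodes are reached by construction.

So geodesic numbers equal levels, and they do not depend on $x$ or $y$. At every node, $\sigma_++\sigma_-\le8dQ^2$. This is below $2^L$, since $L\ge2\log n$ and $c$ is small.

Split the geodesic order after the edges whose lower endpoint is at the level of the $\alpha_j$. Alice knows the first part and Bob knows the second. By exchanging the memory contents, they simulate a $p$-pass algorithm with $S$ bits of memory using at most $(2p-1)S+1$ bits. Corollary 7 gives $pS=\Omega(dr)=\Omega(nL)$. □

PROOF THEOREM 3. Apply the comparator with threshold $z$ to the long gadget, so that again $f(t)=2(X-z)-1$. The graph has maximum degree 4 and at most $C_1dr$ nodes, for an absolute constant $C_1$.

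All multipliers have positive value. So each node is either reached by an ascending path from a seed, or lies on the output path of a multiplier whose output is reached. The graph is thus connected, with depth $O(r+\log d)$.

Take $r=\lfloor cg\rfloor$, and let $d$ be the largest power of two with $C_1dr\le n$. For small $c$ and large $C$, we have $d\ge32$, $r\ge4$, $dr=\Theta(n)$ and depth at most $g$.

Suppose a protocol sends at most $T$ messages in expectation on every instance. Alice and Bob publicly choose one of the $r$ level cuts through the corridors, uniformly at random. Alice simulates the nodes below it and Bob those above. Each knows the initial state of those nodes. The cuts are edge-disjoint, so at most $T/r$ messages cross the chosen cut in expectation.

Silent rounds are skipped as follows. Each player announces the next round in which their side would send across the cut if it received nothing further. Both advance to the earlier of the two rounds and exchange its crossing messages, with the names of the edges. If neither side would send again, Bob completes his simulation and announces the label. The cost is $O(\log n)$ bits per crossing message, plus $O(\log n)$.

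Abort once more than $20T/r$ messages would cross. By Markov's inequality, the total error is at most $1/3+1/20<0.4$. Corollary 7 gives $(T/r+1)\log n=\Omega(dr)=\Omega(n)$. Hence $T=\Omega(ng/\log n)$. □

PROOF PROPOSITION 4. In geodesic order, all contributions to a node arrive before its value is used. One pass therefore carries out the sweep with one counter per node.

(a) Take the smallest primes until their product exceeds $2^{L+1}$. Divide them into at most $p$ groups, each with a product of $O(L/p+\log n)$ bits. In each pass, run the sweep modulo one of these products and keep the residue at $t$. The Chinese remainder theorem recovers $f(t)$.

(b) A shortest path to $t$ is determined by its set of nodes, so $|f(t)|<2^n$. If $f(t)\neq0$, it has at most $n$ prime divisors. Run the sweep modulo a prime chosen uniformly from the first $n^2$ primes.

(c) Compute $\sigma_+$ and $\sigma_-$ separately in floating point. Each computation uses at most $n^2$ additions of nonnegative numbers. Mantissas of $\log(1/\gamma)+2\log n+O(1)$ bits thus keep the relative errors below $\gamma/2$, and exponents need $O(\log n)$ bits. The error in the difference is less than $|f(t)|$.

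(d) Flooding from the seeds finds all geodesic numbers with $O(1)$ messages per edge. Since $|f(v)|\le4^g$, the sweep then needs $O(g/\log n)$ messages per edge. □

### B.3 Proofs for Sect. 5: Further consequences

PROOF LEMMA 10. Let $F(v,u)=1$ if $v$ is a neighbor of $u$ on the next level, and let $F(v,u)=0$ otherwise. Put

$$\mathbf K=(1+\eta)(\mathbf I-\lambda\mathbf F)^{\mathsf T}(\mathbf I-\lambda\mathbf F).$$

The seeds have no lower neighbors, so $\mathbf F^{\mathsf T}\hat{\mathbf e}=0$. Since $\mathbf F$ is nilpotent,

$$\mathbf w:=\mathbf K^{-1}\hat{\mathbf e}=\frac1{1+\eta}\sum_{j\ge0}\lambda^j\mathbf F^j\hat{\mathbf e}.$$

Thus $w_t$ is the value in Eq. 4. It remains to realize $\mathbf K\mathbf w=\hat{\mathbf e}$ as a LinBP system.

For $u\ne v$ let $S(u,v)=-K(u,v)$, and let $S(v,v)=0$. On an edge of $G$, $S(u,v)=(1+\eta)\lambda$. For two nodes on the same level, $S(u,v)$ is $-(1+\eta)\lambda^2$ times their number of common upper neighbors. All other entries vanish. If $v$ has $o_v$ upper neighbors, then $K(v,v)=(1+\eta)(1+\lambda^2o_v)$. Therefore

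$$\sum_u|S(u,v)|\le(1+\eta)(\eta+\eta^2)\le2\eta,\qquad\eta\le K(v,v)-1\le2\eta.\tag{6}$$

An edge of *strength* $a$ will mean an edge of weight $a/h$. For each node $v$ of $G$, create nodes $v$ and $\bar v$ with explicit beliefs $\hat e_v$ and $-\hat e_v$. If $S(u,v)>0$, add the edges $uv$ and $\bar u\bar v$. If $S(u,v)<0$, add $u\bar v$ and $\bar uv$. In both cases the strength is $|S(u,v)|$. We now complete the graph so that the beliefs at $v$ and $\bar v$ are $w_v$ and $-w_v$.

*LinBP\*.* Add the edge $v\bar v$ with strength $K(v,v)-1$. The equation at $v$ becomes

$$w_v=\hat e_v+\sum_uS(u,v)w_u-(K(v,v)-1)w_v.\tag{7}$$

This is row $v$ of $\mathbf K\mathbf w=\hat{\mathbf e}$, and the equation at $\bar v$ is its negative. By Eq. 6, $\|\mathbf M\|_\infty\le4\eta$.

*LinBP.* Put $\tau_v=K(v,v)-1-\sum_uS(u,v)^2$. Eq. 6 and $4\eta^2\le\eta$ give $0\le\tau_v\le2\eta$. The number $\tau_v$ is an integer divided by $4^j$, for some $j=O(\log(\Delta/\eta))$. By Lagrange's four-square theorem, $\tau_v=\sum_{i=1}^4a_{v,i}^2$, where the $a_{v,i}$ are nonnegative multiples of $2^{-j}$.

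For each nonzero $a_{v,i}$, add an unlabeled node joined to both $v$ and $\bar v$ with that strength. Belief 0 satisfies its equation, because its two inputs cancel. At $v$, the coefficient of the echo term is

$$h^2D(v,v)=\sum_uS(u,v)^2+\tau_v=K(v,v)-1.$$

So the equation at $v$ is again Eq. 7, and the equation at $\bar v$ is its negative.

Since $\sum_ia_{v,i}\le2\sqrt{\tau_v}\le3\sqrt\eta$, the absolute row sums at $v$ and $\bar v$ are at most $4\eta+3\sqrt\eta\le5\sqrt\eta$. At an added node the row sum is $2a_{v,i}+2a_{v,i}^2$, which obeys the same bound.

In both cases we have exhibited a solution, and it is unique. For LinBP\* this follows from $\|\mathbf M\|_\infty<1$, as the first inequality of Eq. 6 is strict. For LinBP it follows in the same way whenever $5\sqrt\eta<1$, which is the only case used below. For the remaining values of $\eta$, eliminate the added nodes from $\mathbf I-\mathbf M$. This changes each remaining row by at most $2\tau_v$ in absolute sum. Since $\tau_v\le K(v,v)-1\le2\eta$, we have $K(v,v)-2\tau_v\ge1-2\eta>\sum_u|S(u,v)|$, so the reduced matrix is strictly diagonally dominant.

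The bounds on nodes, seeds, degrees and weights follow from the construction. □

PROOF THEOREM 11. Fix $\eta$ with $5\sqrt\eta\le\rho$, and fix a rule for choosing the four squares. Adjust constants so that the graphs of Appendix B.2 have at most $n/6$ nodes. Observe that the edges of $G'$ at $v$, at $\bar v$ and at their added nodes are determined by row $v$ of $\mathbf S$ and by $o_v$.

(a) Apply Lemma 10 to the graph of Theorem 2, with a fixed $\Delta$ between $n$ and $2n$. The data at $\alpha_j$ depend only on $x$, and the data at $\beta_j$ depend only on $y$. The entries of $\mathbf S$ between an $\alpha_j$ and a $c_i$ depend only on $x$. The remaining entries in the row of $c_i$, and $o_{c_i}$, depend only on $y$. The data at all other nodes are fixed.

The only quantity that involves both inputs is $\tau_{c_i}$. It depends on $x$ only through the number of ones in $x_i$. Alice sends these numbers with $O(d\log r)=o(dr)$ bits. After that, each edge of $G'$ is known to a designated player.

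The players stream Alice's edges followed by Bob's. Corollary 7 gives $pS+o(dr)=\Omega(dr)$, where $S$ is the memory, so $S=\Omega(nL/p)$. Finally, $g_t=O(L)$ and $|f(t)|\ge1$, so Eq. 4 gives $|\hat b_t|\ge2^{-O(L\log n)}$.

(b) Apply Lemma 10 with $\Delta=4$ to the graph of Theorem 3 with $g=n$. Degrees are then bounded, and the weights come from a finite set. Assign $\bar v$ and the added nodes of $v$ to the level of $v$.

The data at $v$ depend only on edges of $G$ that touch the level of $v$. At each corridor cut, Alice therefore knows the lower side and Bob the upper side. The cuts remain edge-disjoint, so the proof of Theorem 3 applies unchanged. □

PROOF PROPOSITION 12. Start with $\mathbf q_0=\hat{\mathbf e}$. Round the entries of $\mathbf q_j$ to the nearest multiples of $1/2$ to obtain $\mathbf u_j$, and set

$$\mathbf q_{j+1}=2(\mathbf q_j-\mathbf u_j+\mathbf M\mathbf u_j).$$

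Each step takes one pass. By induction, $\|\mathbf q_j\|_\infty\le1$, and all entries have a common denominator of $O(\log n)$ bits that does not depend on $j$. Moreover,

$$\hat{\mathbf b}=\sum_{j<J}2^{-j}\mathbf u_j+2^{-J}(\mathbf I-\mathbf M)^{-1}\mathbf q_J.$$

For $J=B+1$ the last term has norm at most $2^{-B}$. We store only the current vectors and the partial sum at $t$. □

PROOF COROLLARY 13. Let $r=\lfloor(L-\log d-1)/2\rfloor$. Then $r\ge4$, $r=\Omega(L)$ and $2dQ^2\le2^L$. By repetition, assume the protocol has error at most $1/100$.

Draw $x$ uniformly. Server 1 holds the $2d$ inequalities that force the variable vector $\mathbf v$ to equal $x$. For $i=2,\dots,s$, draw $(y^{(i)},\zeta_i)$ independently from $\mu$ conditioned on $x$, and give server $i$ the constraints

$$\lceil\zeta_i-Q/3\rceil\le\langle y^{(i)},\mathbf v\rangle\le\lfloor\zeta_i+Q/3\rfloor.$$

All coefficients are integers of absolute value at most $2^L$.

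Fix $i\ge2$. We obtain a protocol for an arbitrary window instance $(x,y,\zeta)$ as follows. Bob plays server $i$ with $(y,\zeta)$. Alice plays the coordinator and all other servers, sampling their inputs from $x$ as above. The sampled constraints always hold at $x$, so the system is feasible exactly when the window instance should be accepted. The players communicate only the traffic on link $i$, plus the answer.

If $(x,y,\zeta)$ is drawn from $\mu$, the whole system has the distribution described above, whichever $i$ we fixed. By Lemma 6, the expected traffic on link $i$ under this distribution is at least $dr/20-1$. Summing over the $s-1$ links gives $\Omega(sdL)$. □
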